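# $k$-SVD with Gradient Descent, without Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jedra and Shah showed that preconditioned gradient descent finds a leading singular vector by imitating Heron's method, and they obtained $k$ vectors by deflation. We prove that the same method finds all $k$ at once, from a Gaussian start, for every matrix of rank at least $k$. It needs no noise, restarts or spectral information. With a universal step-size schedule, it reaches the best rank-$k$ approximation to accuracy $\epsilon$ in $\widetilde O(k^2+k/\Delta)+O(\Delta^{-1}\log(1/\epsilon))$ iterations, where $\Delta$ is the $k$-th relative gap. Neither the condition number nor any other gap enters, and a gap-free bound holds too. We also prove almost sure convergence for every fixed step-size in $(0,1)$. The alignment argument used for $k=1$ fails for $k>1$. Instead, we show that a trajectory lingering near saddle points is exponentially sensitive to its initial point, while curves of initial points cannot be stretched that much.

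## 1 Introduction

**The task.** Let $A$ be a real matrix with $n$ rows and rank $d\ge k$. Put $M=AA^\top$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d>\sigma_{d+1}=0$. A best rank-$k$ approximation $M_k$ of $M$ determines the $k$-SVD of $A$. We seek it by minimizing
$$g(X)=\tfrac14\|M-XX^\top\|_F^2,\qquad X\in\mathbb R^{n\times k},$$
with preconditioned gradient descent:
$$X_{t+1}=X_t-\eta_t\nabla g(X_t)(X_t^\top X_t)^{-1}=(1-\eta_t)X_t+\eta_tMX_t(X_t^\top X_t)^{-1}.\tag{1}$$
For $n=k=1$ and $\eta_t=1/2$, this is Heron's square-root iteration.

**A bit of history.** Iteration (1) is known as scaled gradient descent [TMC21]. After a linear change of variables, it is also the batch form of the older NIC subspace algorithm [MH98]. Hua and Chen [HC04] posed the convergence of NIC for every fixed step-size in $(0,1)$ as an open problem. Jedra and Shah [JS25] proved global linear convergence for $k=1$ and step-size $1/2$. They handled larger $k$ by subtracting one component at a time.

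**Why remove deflation?** The deflation bound in [JS25] depends on the smallest of the first $k$ relative gaps, $\Delta_{\min}$. Yet $M_k$ is well determined as soon as
$$\Delta=(\sigma_k-\sigma_{k+1})/\sigma_k$$
is positive. Deflation also bypasses the landscape of interest, since factorized models are trained on all columns together. That landscape has up to $\binom dk-1$ families of full-rank saddle points, and on general objectives a chain of saddles can delay gradient descent exponentially [DJL+17].

**Question of interest.** Does (1), started at random, find $M_k$ quickly when $1<k<d$? To our knowledge no global iteration bound was known (Table 1).

| Work | Regime | Start | Guarantee |
|---|---|---|---|
| [TMC21] | $k=d$ | spectral | linear rate |
| [JWP+23] (two factors) | $k=d$ | random | linear rate |
| [LZMH24] | $k<d$ | random | $X^\top M^\dagger X\approx I$, which also holds at saddles |
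| [JS25] | $k\le d$, deflation | random | $\widetilde O(k^2/\Delta_{\min})$ one-column steps |
| This work | $k\le d$, no deflation | random | $\widetilde O(k^2+k/\Delta)$ steps of (1) |

*Table 1: Guarantees for preconditioned gradient descent. A step of (1) multiplies $M$ by $k$ vectors.*

**Summary of contributions.** We answer the question affirmatively, with bounds that are polylogarithmic in the dimension and independent of the condition number. We also settle the fixed-step question for almost every initial point. The main new tool bounds escape times from saddles by bounding the length of evolving curves.

**Organization.** Section 2 states the results and Section 3 discusses earlier work. Section 4 builds intuition. Section 5 proves the main theorem from lemmas established in the appendices.

## 2 Main Results

**Global convergence at an explicit rate.** Fix $\delta\in(0,1)$. For a large absolute constant $C_0$, set $\ell=C_0\log(2n/\delta)$ and $w=k^2\ell^{64}$. Start from
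$$X_0=\alpha A\Omega,\qquad 1\le\alpha\le e^\ell,\tag{2}$$
where $\Omega$ has independent $\mathcal N(0,1)$ entries. Use any deterministic step-sizes with
$$0<\eta_t\le\min\Big\{\frac12,\ \frac{\tau_t+\alpha^2e^{-2\ell}}{w}\Big\},\qquad \tau_t:=\sum_{s<t}\eta_s\to\infty.\tag{3}$$
Let $P_t$ be the orthogonal projector onto the range of $X_t$, and let $\lambda_i$ denote the $i$-th largest eigenvalue.

**Theorem 1.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following hold for all $\epsilon\in(0,1)$.*

*(i) If $\tau_t\ge \dfrac{Ck}{\epsilon}\log^{31}\dfrac{2n}{\delta\epsilon}$, then*
$$|\lambda_i(X_t^\top X_t)-\sigma_i|\le\epsilon\sigma_i\quad(i\le k),\qquad \|A-P_tA\|^2\le(1+\epsilon)\sigma_{k+1}.$$

*(ii) If $\Delta>0$ and $\tau_t\ge\dfrac C\Delta\Big(k\log^{31}\dfrac{2n}{\delta\Delta}+\log\dfrac1\epsilon\Big)$, then*
$$-\epsilon M\preceq X_tX_t^\top-M_k\preceq\epsilon M.$$

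Two schedules deserve mention.

- *Heron steps after a warm-up.* Take $\alpha=1$ and equality in (3), so that $\eta_t=\min\{1/2,\eta_0(1+1/w)^t\}$. The step-size reaches $1/2$ after $O(w\ell)$ iterations. This gives the bound in the abstract, and $\widetilde O(k^2+k/\epsilon)$ iterations in (i).
- *A constant step-size.* With $\alpha=e^\ell$, the choice $\eta_t\equiv1/w$ is allowed.

Both depend only on $n$, $k$ and $\delta$. Individual singular vectors are then read from an SVD of the thin matrix $X_t$.

**Every fixed step-size.** Convergence itself needs no warm-up.

**Theorem 2.** *Let $\eta_t\equiv\eta\in(0,1)$. For almost every $X_0$ with columns in the range of $M$, the iterates converge to a global minimizer of $g$. If $\Delta>0$, then*
$$\limsup_{t\to\infty}\|X_tX_t^\top-M_k\|^{1/t}\le\max\{|1-2\eta|,\,1-\eta\Delta\}.$$

The proof is in Appendix D. For a fixed real covariance matrix, this answers the question of [HC04]. It also confirms, for every $k$, the range of step-sizes suggested by the experiments of [JS25]. An exceptional set is unavoidable because saddles are fixed points.

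The logarithmic exponents in Theorem 1 are not optimized and are not practical guidance. We do not prove a finite-time bound when $\eta_t=1/2$ is used from the very first step.

## 3 Related Work

**Methods from numerical linear algebra.** Subspace iteration and block Krylov methods achieve guarantees like (i) in $\widetilde O(1/\epsilon)$ and $\widetilde O(1/\sqrt\epsilon)$ steps [MM15]. We do not improve on them. Their analyses apply a scalar polynomial in $M$ to the starting block, and (1) has no such description.

**Matrix factorization as nonconvex optimization.** Plain gradient descent is well understood from very small initializations, at rates that depend on conditioning [SS21, JCD23]. For larger initializations, the fast rate in [CCES23] assumes a bound on saddle escape times. Analyses of preconditioning mostly concern targets of rank at most $k$ [TMC21, JWP+23, XSCM23]. The closest works for $k<d$ are [LZMH24] and [JS25].

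**Gradient descent and saddle points.** Random initialization avoids strict saddles almost surely [LSJR16], and the end of Appendix D follows that argument. General polynomial bounds use injected noise [JGN+17]. Our length estimate adapts Yomdin's reparametrization method [Yom87]; see [BLY15] for analytic maps. Lemma 9 is a discrete logarithmic convexity argument in the spirit of [AN67]. Lemma 1 trades scale for step-size, as in [LA20].

## 4 Building Intuition: What Survives of Heron's Method

For $k=1$, the angle to the top eigenvector never increases [JS25]. For $k=2$, take
$$M=\operatorname{diag}(106,2,1),\qquad X_0=\begin{pmatrix}1&1\\0&1\\5&1\end{pmatrix},\qquad\eta_0=\tfrac12.$$
The first two rows of $2X_1X_0^\top X_0$ are $(138,115)$ and $(6,5)$, which are proportional. So one step raises the largest angle to the leading eigenspace to $90^\circ$. The scalar Heron iteration does survive, and we begin by factoring it out.

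Below, $|\cdot|$ is the Frobenius or Euclidean norm and $\|\cdot\|$ is the operator norm. Except in Step 4 of Section 5, the constants $C$ and those in $O(\cdot)$ are absolute and independent of $C_0$. We choose $C_0$ last, so $\ell$ exceeds any of them.

Write $A=U\Sigma^{1/2}V_A^\top$ and replace $\Omega$ by the $d\times k$ Gaussian matrix $V_A^\top\Omega$. Let $R=10n^2/\delta$. Let $\mathcal G_0$ be the event that $|\Omega|\le R/2$ and the top $k\times k$ block of $\Omega$ has least singular value at least $1/R$. Add $k$ dummy coordinates:
$$S=\begin{pmatrix}\Sigma&0\\0&0_k\end{pmatrix},\qquad\Phi=[\,U\Sigma^{1/2}\ \ 0\,],\qquad Y_0=\begin{pmatrix}\Omega/R\\(I-\Omega^\top\Omega/R^2)^{1/2}\end{pmatrix}.$$
Then $Y_0^\top Y_0=I$. With $W(Y)=SY(Y^\top SY)^{-1}$ and $\mu_0=\alpha R$, define
$$\mu_{t+1}=(1-\eta_t)\mu_t+\frac{\eta_t}{\mu_t},\qquad h_t=\frac{\eta_t}{\mu_t\mu_{t+1}},\qquad Y_{t+1}=Y_t+h_t\big(W(Y_t)-Y_t\big).\tag{4}$$
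We call $\theta_t=\sum_{s<t}h_s$ the *time* of step $t$.

**Lemma 1.** *We have $\mathbb P(\mathcal G_0)\ge1-\delta/2$, and $X_t=\mu_t\Phi Y_t$ on $\mathcal G_0$. Moreover,*
$$0\le\mu_t-1\le e^{2\ell-\tau_t},\qquad\theta_t\ge\frac{\tau_t-2\ell-1}4,\qquad h_t\le\min\Big\{\frac12,\frac{C\ell(\theta_t+e^{-2\ell})}w\Big\}.$$

The recursion for $Y_t$ is gradient ascent on the criterion of [MH98],
$$f(Y)=\tfrac12\log\det(Y^\top SY)-\tfrac12|Y|^2.$$
At a point $Y$, with step-size $h$, put
$$G=Y^\top SY,\quad N=W-Y=\nabla f,\quad B=Y^\top Y-I,\quad E=W^\top W-I,\quad D=I+hE,$$
$$K=S-WGW^\top,\qquad\mathcal H\xi=K\xi G^{-1}.$$
Let $Q$ project onto the orthogonal complement of the range of $Y$. A subscript $+$ refers to $Y_+=Y+hN$. The number $\|\mathcal H\|=\|K\|/\lambda_k(G)$ compares the best direction missed with the worst direction kept. A critical point is a saddle exactly when it exceeds $1$.

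**Lemma 2.** *Let $G\succ0$ and $0<h<1$.*

*(a) $Y^\top W=I$, $K\succeq0$, $KY=0$, $E=W^\top N=N^\top N-B$, and $B_+=(1-2h)B+h^2N^\top N$.*

*(b) $G_+\succeq DGD\succ0$ and $K_+\preceq(I-hWD^{-1}W^\top)K(I-hWD^{-1}W^\top)$. In particular $\|K_+\|\le\|K\|$.*

*(c) Whenever the inverses exist,*
$$W(Y')=V(Y'^\top V)^{-1},\qquad V=W+\mathcal H\big[Y'(W^\top Y')^{-1}\big].\tag{5}$$
*The Jacobian of $Y\mapsto Y_+$ is the self-adjoint map $J\xi=\xi+h(\mathcal H\xi-\xi-W\xi^\top W)$. If $\|\mathcal H\|,\|W\|^2\le\kappa$, then $W$ is holomorphic on the complex ball $\|Y'-Y\|<1/(8\sqrt\kappa)$. There its second derivative satisfies $|W''[\xi_1,\xi_2]|\le C\kappa^{3/2}\|\xi_1\||\xi_2|$, and likewise with $\|\cdot\|$ in place of $|\cdot|$.*

*(d) $f_+-f\ge\operatorname{tr}[\log(I+hE)-hE]+h(1-h/2)|N|^2$. This is at least $h|N|^2/8$ if $h\le1/2$ and $h\|W\|^2\le5/8$.*

*(e) If $B\succeq0$ and $\kappa\ge1$, then $\|B\|\le(1+\|N\|)\|N\|$ and $\kappa Q+WW^\top\preceq(\sqrt\kappa+2\|N\|)^2I$.*

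By (a), $B_t\succeq0$ along (4), just as Heron's iterates stay above the square root. Part (b) suggests that instability can only be lost as the iteration proceeds. A direction that is unstable now should therefore have been expanding for a long time.

## 5 Convergence Analysis: Establishing Theorem 1

We drive $\|\mathcal H\|$ toward $1$ in phases. Step 1 controls the iterates within a phase. Step 2 shows that a failed phase forces a large derivative with respect to $\Omega$. Step 3 shows that large derivatives are rare.

**Step 1. Trapping regions.** For $\gamma>0$, write $\kappa=1+\gamma$. Call $Y$ a *$\gamma$-checkpoint* if
$$\|\mathcal H\|\le\kappa,\qquad|N|\le10^{-3}\gamma/\sqrt\kappa.$$

**Lemma 3.** *On $\mathcal G_0$, $Y_0$ is an $e^\ell$-checkpoint. At a $\gamma$-checkpoint with $0\preceq B\preceq I$, we have $\sup f-f\le Ck\log\kappa$. If also $\gamma\le1$, then $\lambda_i(G)\ge(1-C\gamma)\sigma_i$ for $i\le k$, and $\|K\|\le(1+C\gamma)\sigma_{k+1}$.*

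**Lemma 4 (Small steps).** *Let $Y_{t_0}$ be a $\gamma$-checkpoint with $\|B_{t_0}\|\le\beta$, and let $h_t\kappa\le\beta$ for $t_0\le t<t_1$. Suppose $\varepsilon:=\beta(1+\kappa(\theta_{t_1}-\theta_{t_0}))$ is below a small absolute constant. Then for $t_0\le t\le t'\le t_1$,*
$$\|B_t\|\le\beta,\qquad\|N_t\|^2\le0.7\kappa,\qquad\|\mathcal H_{t'}\|\le(1+3\varepsilon)\|\mathcal H_t\|.$$

**Lemma 5 (Large steps).** *Let $\gamma_*$ be a small absolute constant, and let $Y_{t_0}$ be a $\gamma$-checkpoint with $\gamma\le\gamma_*$. For $t\ge t_0$, the eigenvalues $\tilde\lambda_i$ of $(I-2B_t)G_t$ are nondecreasing, and*
$$\|\mathcal H_t\|\le1+2\gamma,\qquad m_t:=\max\{\|N_t\|^2,3\|B_t\|\}\le20\gamma.$$
*If also $\gamma\le\Delta/C$ and $\|\mathcal H_t\|\le1-\Delta/2$, then $m_{t+1}\le(1-h_t\Delta/2)m_t$.*

Set $\gamma_j=0.99^je^\ell$, $\kappa_j=1+\gamma_j$ and $\ell_j=\ell+j$. Let $j_*\le C\ell$ be the first index with $\gamma_j\le\gamma_*$. Define
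$$T_0=0,\qquad T_{j+1}=T_j+L_j/\gamma_j,\qquad L_j=k\ell_j^{31}+100\,T_{\min(j,j_*)}.$$
Since $\prod_{j<j_*}(1+100/\gamma_j)\le C$, we have
$$L_j\le Ck\ell_j^{31},\qquad T_{j+1}\le Ck\ell_j^{31}/\gamma_j.\tag{6}$$
*Phase $j$* consists of the steps with $T_j\le\theta_t<T_{j+1}$. Let $\mathcal G_{j+1}$ be the event that $\mathcal G_j$ holds and phase $j$ contains a $\gamma_{j+1}$-checkpoint.

In a phase $i<j_*$, Lemma 1 and (6) give $h_t\kappa_i\le\beta:=C/(k\ell^{32})$. On $\mathcal G_i$, Lemma 4 therefore applies inductively from the $\gamma_i$-checkpoint through the end of phase $i$, with $\varepsilon=O(1/\ell)$. For $i\ge j_*$, Lemma 5 applies instead. In both cases $h_t\|W_t\|^2\le5/8$. Thus on $\mathcal G_i$, throughout phase $i$,
$$\|\mathcal H_t\|\le1+C\gamma_i,\qquad\|N_t\|^2\le C\gamma_i,\qquad\|J_t\|\le1+Ch_t(\gamma_i+\|N_t\|),\tag{7}$$
$$\sum_{t\in\text{phase }i}h_t|N_t|^2\le Ck\log\kappa_i\le Ck\min\{\gamma_i,\ \ell\gamma_i/\kappa_i\}.\tag{8}$$
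The bound on $J_t$ follows from Lemma 2(e) and $J\succeq(1-h-h\|W\|^2)I$. Inequality (8) follows from Lemmas 2(d) and 3.

**Step 2. Lingering forces expansion.** The next lemma gives cones that the Jacobians preserve when applied backward in time.

**Lemma 6.** *Suppose $Y_+^\top\omega$ is symmetric. Then so is $Y^\top J\omega$. Let $B\succeq0$, $h\le1/2$ and $\rho=1+h(c-1)$, and let $s,\beta$ be below a small absolute constant.*

*(a) Suppose $\|N\|^2,\|B\|\le s$, $\|\mathcal H\|\le1+s$ and $1\le c\le1+s$. Then the form $q(\xi)=\langle\xi,(\mathcal H-c)\xi\rangle+2c\langle\xi,\xi B\rangle$ satisfies $q(J\omega)\ge\rho^2q_+(\omega)$.*

*(b) Suppose $\kappa\ge1$, $h\kappa\le\beta$, $\|B\|\le\beta$, $\|\mathcal H\|\le2\kappa$, $\|N\|^2\le0.7\kappa$ and $0.9\kappa\le c\le\kappa$. Then the form $q^c(\xi)=\langle\xi,(\mathcal H-c)\xi\rangle$ satisfies $q^c(J\omega)\ge\rho^2q_+^{c'}(\omega)$, where $c'=c+Ch\beta\kappa^2$.*

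We take $\gamma_*$ small enough that (a) applies with $s=20\gamma_*$. Let $t_j$ be the first step with $\theta_t\ge T_j+L_j/(2\gamma_j)$.

**Lemma 7.** *On $\mathcal G_j\setminus\mathcal G_{j+1}$, some entry $u$ of $\Omega$ satisfies $|\partial Y_{t_j}/\partial u|\ge e^{L_j/5}$.*

**Step 3. Curves stretch slowly.**

**Lemma 8.** *Fix all entries of $\Omega$ except one, $u$. Let $\mathcal S$ be the set of values of $u$ for which $\mathcal G_j$ holds. Then*
$$\int_{\mathcal S}|\partial Y_{t_j}/\partial u|\,du\le\exp(Ck\ell_j^{30}).$$

The idea is to cut the curve into short analytic pieces as it evolves. A piece can have many descendants, but few of them keep a small gradient. The others increase $f$, and (8) limits how often that happens along any one trajectory.

**Step 4. Putting everything together.** The Gaussian density is at most $1$. Lemmas 7 and 8 and Markov's inequality give
$$\mathbb P(\mathcal G_j\setminus\mathcal G_{j+1})\le n^2\exp(Ck\ell_j^{30}-k\ell_j^{31}/5)\le e^{-\ell_j}.$$
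So all the events $\mathcal G_j$ hold with probability at least $1-\delta$. Assume that they do.

For (i), take the first $j\ge j_*$ with $\gamma_j\le\epsilon/C$. Then $\ell_j\le C\log(2n/(\delta\epsilon))$, and Lemma 1 and (6) give $\theta_t\ge T_j$. Step $t$ thus comes after a $\gamma_j$-checkpoint. Lemmas 2(b), 3 and 5 yield
$$(1-C\gamma_j)\sigma_i\le\tilde\lambda_i\le\lambda_i(G_t)\le(1+\|B_t\|)\sigma_i,\qquad\|K_t\|\le(1+C\gamma_j)\sigma_{k+1}.\tag{9}$$
Now use $X_t^\top X_t=\mu_t^2G_t$ and $\|A-P_tA\|^2=\|K_t\|$.

For (ii), take instead the first $j\ge j_*$ with $\gamma_j\le\Delta/C$. By (9), $\|\mathcal H_t\|\le1-\Delta/2$ once $\theta_t\ge T_j$. By the contraction in Lemma 5, $Y_t$ converges and
$$\|Y_t-Y_\infty\|\le\sum_{s\ge t}h_s\|N_s\|\le\frac C\Delta e^{-\Delta(\theta_t-T_j)/4}.$$
At the limit, $B=0$, $SY=YG$ and $\|K\|<\lambda_k(G)$. So $Y_\infty$ is an orthonormal basis of the leading eigenspace of $S$. Finally,
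$$X_tX_t^\top-M_k=\Phi(\mu_t^2Y_tY_t^\top-Y_\infty Y_\infty^\top)\Phi^\top,\qquad\Phi\Phi^\top=M,$$
and Lemma 1 completes the proof. ∎

## 6 Conclusion

Preconditioned gradient descent on the rank-$k$ objective computes the $k$-SVD from a random start, at a rate that depends on the spectrum only through the $k$-th gap. It remains open whether the warm-up and the factor $k$ can be removed. The length argument rests mainly on analyticity and a bound on total ascent, so it may apply to other objectives whose unstable directions persist along trajectories.

## A Identities and Trapping Regions

### A.1 Proof of Lemma 1

Markov's inequality gives $\mathbb P(|\Omega|>R/2)\le4n^2/R^2$. If the top block has a singular value below $1/R$, one of its rows lies within $\sqrt k/R$ of the span of the others. This has probability at most $k^{3/2}/R$. The identity $X_t=\mu_t\Phi Y_t$ follows by induction from $\Phi^\top\Phi=S$ and $\Phi\Phi^\top=M$.

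We have $\mu_{t+1}-1=(\mu_t-1)(1-\eta_t-\eta_t/\mu_t)$. So $\mu_t$ is nonincreasing and $0\le\mu_t-1\le e^{2\ell-\tau_t}$. Once $\tau_s\ge2\ell$, we have $h_s\ge\eta_s/4$, which gives the bound on $\theta_t$.

Also $\mu_{s+1}\ge(1-\eta_s)\mu_s\ge e^{-2\eta_s}\mu_s$, so
$$\theta_t\ge\mu_t^{-2}\sum_{s<t}\eta_se^{-4(\tau_t-\tau_s)}\ge\mu_t^{-2}\min\{\tau_t,1\}/C.$$
The two lower bounds on $\theta_t$ give $\tau_t/\mu_t^2\le C\ell\theta_t$. If $\tau_t\le1$, then $\mu_t\ge e^{-2}\alpha$. Otherwise $\alpha^2e^{-2\ell}\le\tau_t$. In either case, $h_t\le2\eta_t/\mu_t^2$ and (3) give the last claim, and clearly $h_t\le\eta_t\le1/2$. ∎

### A.2 Proof of Lemma 2

(a) These are direct computations, using
$$z^\top Kz=\min_v\,(z-Yv)^\top S(z-Yv).\tag{10}$$

(b) Since $W^\top Y_+=D\succ0$ and $S\succeq WGW^\top$, we get $G_+\succeq DGD$. The vector $z'=z-Y_+D^{-1}W^\top z$ satisfies $W^\top z'=0$. By (10), $z^\top K_+z\le z'^\top Sz'=z'^\top Kz'$. Since $KY=0$, we may replace $Y_+$ by $hW$ in the last expression. The eigenvalues of $I-hWD^{-1}W^\top$ lie in $(0,1]$.

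(c) Formula (5) follows from $SY'=VG(W^\top Y')$. For $Y'=Y+\xi$ it reads
$$W(Y+\xi)=V(I+\xi^\top V)^{-1},\qquad V=W+\mathcal H[\xi(I+W^\top\xi)^{-1}].$$
Expanding gives $J$. Rescale $(W,\mathcal H,\xi)$ to $(W/\sqrt\kappa,\mathcal H/\kappa,\sqrt\kappa\,\xi)$. Every factor and inverse then has bounded operator norm on the ball, so the product rule gives the derivative bounds.

(d) Use $\det G_+\ge\det G\,(\det D)^2$ and (a). For the second claim, use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $|E|\le\|W\||N|$.

(e) From $B=-Y^\top N$ we get $\|Y\|^2-1=\|B\|\le\|Y\|\|N\|$, so $\|Y\|\le1+\|N\|$. Now write $[\sqrt\kappa Q\ \ W]=[\sqrt\kappa Q\ \ Y]+[0\ \ N]$. The first summand has norm at most $\max\{\sqrt\kappa,\|Y\|\}$. ∎

### A.3 Proof of Lemma 3

The top $k\times k$ block of $Y_0$ has inverse of norm at most $R^2$. Hence $G_0\succeq\sigma_kR^{-4}I$. Choosing $v$ in (10) to cancel the first $k$ coordinates gives $\|K_0\|\le4R^4\sigma_{k+1}$. The rows of $W_0$ after the first $k$ form a block of norm at most $R^4$. Then $Y_0^\top W_0=I$ bounds its top block by $2R^6$. So $\|\mathcal H_0\|,|N_0|\le R^9$, which proves the first claim.

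At a checkpoint, $S\preceq\kappa\,(WGW^\top+\lambda_k(G)Q)$. Lemma 2(e) gives $\|[W\ \ Q]\|\le1+2\|N\|$, so
$$\sigma_i\le\kappa(1+2\|N\|)^2\lambda_i(G),\qquad i\le k.$$
Also $\sup f=\frac12\sum_{i\le k}\log\sigma_i-\frac k2$, since $\det G\le\det(Y^\top Y)\prod_{i\le k}\sigma_i$. Therefore
$$\sup f-f\le\tfrac k2\log\kappa+k\log(1+2\|N\|)+\tfrac k2\|B\|\le Ck\log\kappa.$$

If $K\ne0$, let $z$ be a unit top eigenvector of $K$. Then $S\succeq(\|K\|/\kappa)[z\ \ W][z\ \ W]^\top$. Since $Y^\top z=0$, the least singular value of $[z\ \ W]$ is at least $1-\|N\|$. This gives the bound on $\|K\|$. ∎

### A.4 Proof of Lemma 4

We argue by induction on the step. The bound on $B_+$ follows from Lemma 2(a) and $h\|N\|^2\le\beta$. Since $D\succeq(1-h\beta)I$, Lemma 2(b) gives $\lambda_k(G_+)\ge(1-h\beta)^2\lambda_k(G)$, and hence the bound on $\mathcal H$.

Scaling $S$ does not affect the iteration. So assume $\lambda_k(G_{t_0})=1+3\varepsilon$, which keeps $G\succeq I$. Put $P=WW^\top$ and $P'=WG^{-1}W^\top$. We add to the induction the bounds
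$$K+P\preceq1.02\kappa I,\qquad\|W\|^2\le1+0.69\kappa.$$
The second implies $\|N\|^2\le0.7\kappa$. Both hold at $t_0$, the first with $1.01$ in place of $1.02$ by Lemma 2(e).

Write $\{F,F'\}=FF'+F'F$. Lemma 2(c) gives $W_+=W+h(KWG^{-1}-WE)+O(h^2\kappa^{5/2})$. With Lemma 2(b), and up to errors of operator norm $O(h\beta\kappa^2)$,
$$K_+\preceq K-h\{P,K\},\qquad P_+=P+h\{P',K\}-2h(P^2-P).\tag{11}$$

Suppose $\Theta=mI-K-P\succeq0$ with $\kappa\le m\le1.02\kappa$, and put $F=mI-W^\top W$. Up to the same errors, (11) gives
$$mI-K_+-P_+\succeq(I-hP+hP')\,\Theta\,(I-hP+hP')+hW\big[2(m-1)I-\{G^{-1},F\}\big]W^\top.$$
Since $0\preceq F\preceq(m-1+\beta)I$, the bracket is at least $-2\beta I$. So $m$ needs to grow by only $O(h\beta\kappa^2)$ per step, and by $O(\varepsilon\kappa)$ in total. This proves the first bound.

For the second, let $z$ be a unit vector and $x=z^\top Pz$. If $x\le1+0.68\kappa$, then $z^\top P_+z\le x+O(\beta\kappa)$, which suffices. Otherwise
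$$|Kz|^2\le m(m-x)\le(0.6\kappa)^2,\qquad|P'z|\le\|W\|^2\le1.02x,\qquad z^\top P^2z\ge x^2.$$
Then (11) gives $z^\top P_+z\le x+2hx(0.62-0.68)\kappa+O(h\beta\kappa^2)\le x$. ∎

### A.5 Proof of Lemma 5

Suppose $\|N\|^2\le s$, $\|B\|\le s/3$ and $\|\mathcal H\|\le1+s/10$, with $s$ small. Then $\|B_+\|\le(1-h/2)s/3$.

*Monotonicity.* For a vector $v$, let $e^2=|Nv|^2+v^\top Bv$. Then $|Ev|,|Bv|\le2\sqrt s\,e$. Expanding $D^{-1}v=v-hD^{-1}Ev$ gives
$$v^\top\big[(I-2B_+)-D^{-1}(I-2B)D^{-1}\big]v=2h\big[(1-h)|Nv|^2+v^\top Bv\big]+O(hse^2)\ge0.$$
Together with $G_+\succeq DGD$, this shows that no $\tilde\lambda_i$ decreases.

*The gradient.* Put $U=h\mathcal H[ND^{-1}]$, $Z=(1-h)N+U$ and $F=h(E+N^\top U)$. In (5) with $Y'=Y_+$, we have $V=Y_++Z$ and $Y_+^\top V=I+F$. Hence
$$N_+(I+F)=Z-Y_+F,\qquad Y_+^\top Z=F-B_+.$$
Also $\|U\|\le hu\sqrt s$ with $u=1+s/10+0.34hs$, and $\|F\|\le1.6hs$. For a unit vector $v$, set $x=|Nv|^2\le s$ and $y=\langle Nv,Uv\rangle\le hus$. Then
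$$|N_+(I+F)v|^2\le|Zv|^2+2\|B_+\|\|F\|\le(1-h)^2x+2(1-h)y+h^2u^2s+1.07hs^2,\tag{12}$$
$$s|(I+F)v|^2\ge s+2hs(x-s/3+y).$$
The first right-hand side minus the second is increasing in $x$ and $y$. At $x=s$, $y=hus$ it is at most
$$hs^2(0.21+0.7h+1.07-\tfrac43-2h)\le0.$$
So $\|N_+\|^2\le s$.

Now take $s=20\gamma$. At the checkpoint, $\|B\|\le\gamma/500$ by Lemma 2(e), so $\|K\|/\tilde\lambda_k\le1+2\gamma$. This ratio never increases and bounds $\|\mathcal H\|$, which closes the induction.

Finally, the first inequality in (12), with $s=m_t$, gives $\|N_+\|^2\le s(1-h+h\|\mathcal H\|+Chs)^2$. With the bound on $B_+$, this proves the contraction. ∎

## B Expansion along Lingering Trajectories

### B.1 Proof of Lemma 6

Put $a=Y^\top\omega$ and $b=W^\top\omega$. By hypothesis $(1-h)a+hb$ is symmetric. Hence so is $Y^\top J\omega=(1-h)a-hb^\top$. Moreover the skew parts of $a$ and $b$ are negatively proportional, so
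$$\langle a,b^\top-b\rangle\ge0.\tag{13}$$
Let $\zeta=(\mathcal H-c)\omega$, $x=|\omega N^\top|^2$ and $y=\langle\omega,\omega B\rangle$. Then
$$Y^\top\zeta=-ca,\qquad N^\top\omega=b-a,\qquad J\omega=\rho\omega+h(\zeta-Wb^\top).$$
Lemma 2(b) and $KW=KN$ give
$$\langle\omega,\mathcal H_+\omega\rangle\le\langle p,\mathcal Hp\rangle,\qquad p=\omega-h(\omega E+ND^{-1}b)D^{-1}.\tag{14}$$

(a) Put $e^2=|\zeta|^2+|b|^2+x+y$. Then $|a|\le2e$, $|\omega E|,|\omega B|\le2\sqrt s\,e$, and $|\omega-p|=O(h\sqrt s\,e)$. The next two inequalities hold up to $O(h\sqrt s\,e^2)$. From (14) and the formula for $B_+$,
$$q(\omega)-q_+(\omega)\ge2h\big[(1-h)x+y+\langle b-a,b\rangle\big].$$
Expanding $q(J\omega)$ and using $q(\xi)\ge-c|\xi|^2$,
$$q(J\omega)-\rho^2q(\omega)\ge2h\big[|\zeta|^2+\langle a,b^\top\rangle\big]-2h^2\big(|\zeta|^2+|b|^2\big).$$
Multiply the first by $\rho^2=1+O(s)$ and add. By (13) and $h\le1/2$,
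$$q(J\omega)-\rho^2q_+(\omega)\ge he^2-O(h\sqrt s\,e^2)\ge0.$$

(b) Make the same expansions, now up to $O(h\beta\kappa^2|\omega|^2)$:
$$q^c(J\omega)-\rho^2q^c_+(\omega)\ge2h\Big[|\zeta|^2+\langle\zeta,N(b-b^\top)+\omega N^\top N\rangle+c\big(|b|^2+x+\langle a,b^\top-b\rangle\big)\Big].$$
The bracket is nonnegative by (13), because
$$|N(b-b^\top)+\omega N^\top N|^2\le5\|N\|^2(|b|^2+x)\le4c(|b|^2+x).$$
Replacing $c$ by $c'$ in $q_+^c$ absorbs the error. ∎

### B.2 Proof of Lemma 7

By (8), some step $t\ge t_j$ of phase $j$ has $|N_t|^2\le C\ell_j^{-30}\gamma_j^2/\kappa_j$. This step is not a $\gamma_{j+1}$-checkpoint, so $\|\mathcal H_t\|>1+0.99\gamma_j$.

Let $z$ be a unit top eigenvector of $K_{t_j}$. For a unit vector $v$ chosen below, set $\omega_{t_j}=zv^\top$ and $\omega_t=J_t\omega_{t+1}$ for $t<t_j$. Since $Y_{t_j}^\top z=0$, the symmetry hypothesis of Lemma 6 holds at every step.

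*Case $j<j_*$.* Lemma 4 gives $\|\mathcal H_{t_j}\|\ge1+0.98\gamma_j$. Let $v$ be a bottom eigenvector of $G_{t_j}$. With $c=1+0.95\gamma_j$, we have $q^c(\omega_{t_j})\ge0.03\gamma_j$. Apply Lemma 6(b) backward to the start of phase $j$. The level $c$ falls by $O(\kappa_j/\ell)$ in total, so it stays above $1+0.9\gamma_j$.

*Case $j\ge j_*$.* The ratio $\|K\|/\tilde\lambda_k$ is nonincreasing, so it exceeds $1+0.99\gamma_j$ at $t_j$. Choose $v$ with $v^\top G^{-1}v=v^\top(I-2B)v/\tilde\lambda_k$ there. With $c=1+0.9\gamma_j$, we have $q(\omega_{t_j})\ge0.03\gamma_j$. Apply Lemma 6(a) backward to the start of phase $j_*$.

In both cases the form never decreases going backward. Each step in phase $j$ multiplies it by at least $(1+0.9h_t\gamma_j)^2\ge e^{1.7h_t\gamma_j}$. The form is at most $C\kappa_j|\omega_t|^2$, and $\gamma_j\ge e^{-\ell_j}$. Hence $|\omega_t|\ge e^{0.4L_j}$ at the start of phase $\min(j,j_*)$.

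All earlier steps are small and satisfy
$$J_t\succeq\big(1-h_t(2+\|N_t\|^2)\big)I\succeq e^{-2h_t(2+|N_t|^2)}I.$$
By (8) and the definition of $L_j$,
$$|\omega_0|\ge\exp\big(0.4L_j-4T_{\min(j,j_*)}-Ck\ell^2\big)\ge e^{0.3L_j}.$$
The dummy rows of $K_t$ and $W_t$ vanish, and therefore so do those of $\omega_t$. Thus $\langle\omega_{t_j},\partial Y_{t_j}/\partial\Omega_{il}\rangle=(\omega_0)_{il}/R$. For some entry this is at least $e^{0.3L_j}/(nR)\ge e^{L_j/5}$ in absolute value. ∎

## C The Length of Evolving Curves

Fix $j$ and write $\Lambda=\ell_j$. There are at most $\Lambda$ phases $i\le j$, and each has $e^{-\Lambda}\le\gamma_i\le e^\Lambda$. Set $r=e^{-C_1\Lambda^3}$, where the absolute constant $C_1\ge1$ is fixed in Section C.3.

### C.1 Quiet trajectories stay together

Let step $t$ lie in phase $i\le j$. Put $\gamma=\gamma_i$, $\kappa=\kappa_i$ and $\nu=\Lambda^{-11}\gamma/\sqrt\kappa$. Let $t''$ be the first step with $\theta_{t''}-\theta_t\ge\Lambda^6/\gamma$. A trajectory in $\mathcal G_j$ is *quiet at $t$* if $t''$ lies in phase $i$ and $|N_s|\le\nu$ for $t\le s\le t''$.

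**Lemma 9.** *Suppose two trajectories are quiet at $t$ and $|Y_t-Y'_t|\le2r$. If $0\le\theta_{t'}-\theta_t\le2\Lambda^3/\gamma$, then $|Y_{t'}-Y'_{t'}|\le e^{C\Lambda}r$.*

*Proof.* Up to step $t''$, both trajectories stay within $C\Lambda^{-5}/\sqrt\kappa$ of $Y_t$. On this ball we construct a $2$-bi-Lipschitz map $z$ and a self-adjoint operator $\mathcal L$, with $\|\mathcal L\|\le C\kappa$ and $h_s\mathcal L\succeq-I$. The difference $y_s=z(Y_s)-z(Y'_s)$ will satisfy
$$y_{s+1}=y_s+h_s(\mathcal Ly_s+e_s),\qquad|e_s|\le C\Lambda^{-5}\big(|\mathcal Ly_s|+\gamma|y_s|\big).\tag{15}$$

If $i<j_*$, take $z(Y)=Y$ and $\mathcal L=\nabla^2f(Y_t)$. Then (15) follows from Lemma 2(c) and $\kappa\le C\gamma$.

If $i\ge j_*$, let $\hat Y=Y_t(Y_t^\top Y_t)^{-1/2}$, and mark quantities at $\hat Y$ by hats. Since $B_t=-Y_t^\top N_t$, we have $|\hat Y-Y_t|,|\hat W-\hat Y|\le C\nu$ and $\|\hat{\mathcal H}\|\le2$. For $Y$ in the ball, put $F=\hat Y^\top Y$ and $T=YF^{-1}-\hat Y$. Define
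$$z(Y)=T+\tfrac12\hat Y(B+F-F^\top),\qquad\mathcal L\xi=\hat{\mathcal H}\xi-\xi-\hat Y\xi^\top\hat Y.$$
The derivative of $z$ at $\hat Y$ is the identity, and its second derivative is bounded. Also $\mathcal L\succeq-2I$ and
$$\mathcal Lz(Y)=Z-\hat YB,\qquad Z:=\hat{\mathcal H}T-T,\qquad\hat Y^\top Z=0.$$

Express $N(Y)$ by (5), based at $\hat Y$. Let $N^0(Y)$ be the same expression with $\hat W$ replaced by $\hat Y$. By the product rule, $N-N^0$ and its derivative are $O(\nu)$. With $V=\hat Y+\hat{\mathcal H}T=YF^{-1}+Z$,
$$N^0(Y)=\big[(I-YY^\top)Z-YBF^{-1}\big](Y^\top V)^{-1}.$$
Here $Z=\hat Q\mathcal Lz$ and $B=-\hat Y^\top\mathcal Lz$. So $N^0(Y)=\mathcal P(Y)\mathcal Lz(Y)$, where the linear map $\mathcal P(Y)$ is $C$-Lipschitz in $Y$ and $\mathcal P(\hat Y)=I$. Quietness gives $|\mathcal Lz(Y'_s)|\le C\nu$. Hence
$$N_s-N'_s=\mathcal Ly_s+O\big(\Lambda^{-5}|\mathcal Ly_s|+\nu|y_s|\big).$$
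Now subtract the identities $z(Y_{s+1})-z(Y_s)=h_s\int_0^1dz(Y_s+xh_sN_s)[N_s]\,dx$ for the two trajectories. This gives (15).

Let $a=\gamma\Lambda^{-2}$ and $v_c(y)=\langle y,(\mathcal L-c)y\rangle$ for $0\le c\le2a$. With $\zeta=(\mathcal L-c)y_s$ and $\rho=1+h_sc$, we have $y_{s+1}=\rho y_s+h_s(\zeta+e_s)$ and $h_s(\mathcal L-c)\succeq-\rho I$. Therefore
$$v_c(y_{s+1})\ge\rho^2v_c(y_s)+\rho h_s\big(|\zeta|^2-|e_s|^2\big)\ge\rho^2\,v_{c+C_2h_s\Lambda^{-10}\gamma^2}(y_s)\tag{16}$$
for an absolute constant $C_2$. The levels $c_s=a-C_2\Lambda^{-10}\gamma^2(\theta_s-\theta_t)$ stay in $[a/2,a]$ up to $t''$.

Iterate (16) with levels $c_s$ from $t'$ to $t''$. Since $v_{c_{t''}}(y_{t''})\le1$, we get $v_{c_{t'}}(y_{t'})\le e^{-\Lambda^4/2}\le r^2$. Iterating with levels $c_s+a$ from $t$ to $t'$ gives $v_{c_{t'}+a}(y_{t'})\ge-C\kappa e^{8\Lambda}r^2$. Subtracting, $a|y_{t'}|^2\le C\kappa e^{8\Lambda}r^2$. ∎

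### C.2 Reparametrization

**Lemma 10.** *Let $\psi$ be a vector-valued holomorphic function on $|u|<4$, real for real $u$, with $|\psi-\psi(0)|\le\lambda_0r$ and $\lambda_0\ge2$. Let $\mathcal A\subset[-1,1]$ satisfy $\operatorname{diam}\psi(\mathcal A)\le\lambda r$, with $\lambda\ge1$. Then $\mathcal A$ is covered by at most $C\lambda\log^3\lambda_0$ intervals $[u_0-l,u_0+l]$, with $u_0\in\mathcal A$ and $l\le1/4$, such that $|\psi(u)-\psi(u_0)|\le r$ for complex $|u-u_0|<4l$.*

*Proof.* The Taylor polynomial $p$ of degree $m=\lceil\log_2(16\lambda_0)\rceil$ is within $r/16$ of $\psi$ on $|u|\le2$. Fix $u_1\in\mathcal A$. The set
$$\{u\in[-1,1]:|p(u)-\psi(u_1)|<2\lambda r\}$$
contains $\mathcal A$ and consists of at most $m+1$ nondegenerate intervals.

Consider one of them, of half-length $l_0$. Apply Markov's polynomial inequality, $\sup|p'|\le(m^2/l_0)\sup|p|$, repeatedly to the projections of $p-\psi(u_1)$ on unit vectors. This gives $|p^{(i)}|\le2\lambda r(m^2/l_0)^i$ on the interval. Hence $p$ changes by at most $r/2$ within complex distance $4l:=l_0/(8\lambda m^2)$ of any of its points. A maximal $l$-separated subset of $\mathcal A$ in the interval supplies $O(\lambda m^2)$ centers. ∎

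### C.3 Proof of Lemma 8

*Clocks.* For $u\in\mathcal S$, let a step $s$ in phase $i$ advance the *clock* of $u$ by
$$\chi_s(u)=h_s\big(\gamma_i+\|N_s(u)\|\big)\le1.$$
By (8) and Cauchy–Schwarz, any set of steps in phase $i$ of total time $x/\gamma_i$ advances the clock by at most $C(x+k)$. By (6), the total clock up to $t_j$ is at most $Ck\Lambda^{32}$.

*Pieces.* A *piece at step $t$* is an interval $[u_0-l,u_0+l]$ with $u_0\in\mathcal S$, such that $Y_t(u)$ extends holomorphically to $|u-u_0|<4l$ and stays within $r$ of $Y_t(u_0)$ there. At step $0$, at most $CR/r$ pieces cover $\mathcal S$.

Consider a piece at a step $t<t_j$. Let $t'$ be the first step at which the clock of $u_0$ has advanced by $\Lambda^3$ since $t$, or $t_j$ if that comes first. On the disc, put $d_s=|Y_s(u)-Y_s(u_0)|$. As long as $d_s\le e^{-\Lambda^3}$, (7) and Lemma 2(c) show that the next iterate is holomorphic and
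$$d_{s+1}\le\big(1+C\chi_s(u_0)\big)d_s.$$
So $d_s\le e^{C_3\Lambda^3}r$ for $t\le s\le t'$, with $C_3$ independent of $C_1$, provided we take $C_1=C_3+1$. In particular, the clock increments of all points of $\mathcal S$ in the piece are within a factor $2$ of those of $u_0$.

Split the points of $\mathcal S$ in the piece according to whether they are quiet at $t$. Apply Lemma 10 to $Y_{t'}$ on each part, after rescaling the piece to $[-1,1]$. By Lemma 9, the quiet points are covered by $e^{C\Lambda}$ pieces at step $t'$. The others are covered by $e^{C\Lambda^3}$ pieces. Call these pieces the quiet and non-quiet *children*.

This builds a forest whose leaves are pieces at step $t_j$. Each $u\in\mathcal S$ follows a branch of pieces containing it, passing to a quiet child exactly when it is quiet. Every link except the last uses at least $\Lambda^3/2$ of its clock. So the branch has at most $Ck\Lambda^{29}$ links.

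*Few links are non-quiet.* Fix $u$ and a phase, with parameters $\gamma,\kappa,\nu$. Divide the phase into cells of time $\Lambda^6/\gamma$. While $|N_s|\le\nu$, (7) and Lemma 2(c) give $|N_{s+1}|\le(1+Ch_s\gamma)|N_s|$.

Suppose $|N_s|>\nu$ at a step outside the first cell. Then $|N|\ge\nu/C$ throughout the preceding time $2/\gamma$. Those steps contribute at least $\nu^2/(C\gamma)$ to the sum in (8). So at most $Ck\Lambda^{23}$ cells contain a step with $|N_s|>\nu$.

Add the two cells before each of these, and the last three cells of the phase. The resulting $Ck\Lambda^{23}$ cells contain every step at which $u$ is not quiet, and they carry clock at most $Ck\Lambda^{29}$. All but the last link starting in a cell lie inside that cell. Hence at most $Ck\Lambda^{26}$ links start in these cells. Over all phases, the branch has at most $Ck\Lambda^{27}$ non-quiet links.

*Counting.* Give each root weight $1$. Split half the weight of each piece equally among its quiet children, and half among its non-quiet children. The leaves have total weight at most $CR/r$. A leaf reached by some $u\in\mathcal S$ has weight at least
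$$\exp\big(-C\Lambda\cdot k\Lambda^{29}-C\Lambda^3\cdot k\Lambda^{27}\big).$$
So at most $\exp(Ck\Lambda^{30})$ leaves cover $\mathcal S$. By Cauchy's estimate, each contributes at most $r$ to the integral. ∎

## D Proof of Theorem 2

Here we use no dummy coordinates, and constants may depend on the data. Take $S=\Sigma\succ0$, $h=\eta$ and $X_t=U\Sigma^{1/2}Y_t$, with $Y_0$ of full rank. Lemma 2(a)–(d) still applies.

*Convergence to a critical point.* Put $\Gamma=Y^\top Y$, $P=W^\top QW$ and $D_0=(1-\eta)I+\eta\Gamma^{-1}$. Since $W=Y\Gamma^{-1}+QW$,
$$D=D_0+\eta P,\qquad\Gamma_+=\Gamma D_0^2+\eta^2P\succeq4\eta(1-\eta)I.$$
Use $G_+\succeq DGD$ and $\eta\Gamma^{-1}D_0^{-2}\preceq D_0^{-1}$ to get
$$\frac{\det G_+}{\det\Gamma_+}\ge\frac{\det G}{\det\Gamma}\cdot\frac{\det(I+\eta D_0^{-1}P)^2}{\det(I+\eta^2\Gamma^{-1}D_0^{-2}P)}\ge\frac{\det G}{\det\Gamma}\,\det(I+\eta D_0^{-1}P).$$
The ratio $\det G/\det\Gamma$ is at most $\sigma_1^k$, and $D_0$ is bounded along the trajectory. So $P\to0$.

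It follows that $\Gamma_+\preceq(1-\eta)^2\Gamma+CI$, so the eigenvalues of $\Gamma$ stay in a compact subset of $(0,\infty)$. Moreover
$$\Gamma_+=\varphi(\Gamma)+o(1),\qquad\varphi(x)=\big((1-\eta)\sqrt x+\eta/\sqrt x\big)^2.$$
Since $|\log\varphi(x)|<|\log x|$ for $x\ne1$, we must have $\limsup\|\log\Gamma_t\|=0$. Thus $B$, $E$ and $N$ tend to zero.

Lemma 2(d) now gives $f_+-f\ge\eta(1-\eta-o(1))|N|^2$. We use the Łojasiewicz convergence theorem [AMA05] in the following form. If a gradient sequence with fixed step-size has an accumulation point near which $f$ is analytic, and eventually gains a fixed multiple of $|\nabla f|^2$ per step, then it converges. So $Y_t\to Y_*$, an orthonormal basis of an invariant subspace of $S$.

*The limit is optimal.* At $Y_*$, the Jacobian $J$ has the following eigenvalues:

- $1$, on the directions $Y_*F$ with $F$ skew;
- $1-2\eta$, on the directions $Y_*F$ with $F$ symmetric;
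- $1-\eta+\eta\sigma'/\sigma$, where $\sigma$ is an eigenvalue of $S$ on the range of $Y_*$ and $\sigma'$ is one on its complement.

If $Y_*$ is not optimal, some eigenvalue exceeds $1$. Let $\Pi$ be the spectral projector for the eigenvalues above $1$. The others lie in $(-1,1]$.

Take two trajectories that stay forever in a small ball around $Y_*$, and let $y$ be their difference. If $|\Pi y|>|(I-\Pi)y|$, this inequality persists and $|\Pi y|$ grows geometrically, which is impossible. So the starting points of such trajectories lie on a Lipschitz graph of positive codimension, a null set. Countably many such balls cover the non-optimal critical points.

The function $\det J$ is analytic on the full-rank matrices, and tends to $(1-\eta)^{dk}$ along every ray to infinity. So it vanishes only on a null set, and preimages of null sets under the iteration are null. Hence almost every trajectory has an optimal limit.

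*The rate.* The iteration commutes with right multiplication by orthogonal matrices. It therefore induces a smooth map on the manifold of rank-$k$ matrices $YY^\top$, and passing to this quotient removes the skew directions. If $\Delta>0$, the derivative at the optimum has spectral radius at most $\max\{|1-2\eta|,1-\eta\Delta\}<1$. This gives the stated rate. ∎
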